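# Lagrangian Transformation without the Slater Condition: Exact Rates in Semialgebraic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of Polyak's Lagrangian Transformation (LT) method rests on the Slater condition. We ask what the method does without it, when Lagrange multipliers, or even feasible points, may not exist.

We consider convex problems whose data are continuously differentiable, semialgebraic and have no common direction of recession. The transformation $\psi$ is from Polyak's class, with $\psi''$ Lipschitz near zero. Subproblems are solved exactly, the scaling parameters satisfy $k_{s-1}\le k_s\le(1+K/s)k_{s-1}$, and $\sigma_s$ is their sum.

If the problem is feasible, every run has a rational vector $\alpha$ such that the multipliers are $\sigma_s^{\alpha_i+o(1)}$ and the dual gap is $(\|\alpha\|^2+o(1))/(|\psi''(0)|\sigma_s)$. The last primal iterate has objective error $O(1/\sigma_s)$ and infeasibility at most $\sigma_s^{-1+o(1)}$. Thus degeneracy affects the constant but not the order. In contrast, the gap of the classical augmented Lagrangian can exceed a constant times $\sigma_s^{-1/(2^{q+1}-2)}$ with $q$ quadratic constraints.

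If the problem is infeasible, even weakly, the dual values grow at least doubly exponentially.

**Keywords:** Lagrangian Transformation; Slater Condition; Duality; Augmented Lagrangian; Subanalytic Sets; Convergence Rate.

**Mathematics Subject Classifications:** 90C25; 90C46; 32B20

## 1 Introduction

The LT scheme applies a concave function to each term $\lambda_ic_i(x)$ of the Lagrangian. Its dual is an interior proximal method with the distance $\sum\varphi(\lambda_i/\lambda_i^s)$. L. Matioli and C. Gonzaga [14] connected it with Dikin's ellipsoids for the modified barrier (MBF) transformation. R. Polyak [15] developed the scheme for a class of transformations. Under the Slater condition, his Theorem 4 gives the estimate $\sigma_N=O(q\epsilon^{-1}\ln\epsilon^{-1})$ for dual accuracy $\epsilon$. For the MBF kernel the dual method is the Bregman prox with the log-barrier. Recent bounds for such methods, also containing logarithmic terms, are in [10].

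Without a constraint qualification the dual maximum may not be attained. The classical augmented Lagrangian (AL) method still converges in value [12], and its behavior on degenerate and infeasible problems has been studied in [2], [8], [9]. Its rate, however, depends on the Hölder exponent of the error bound, which can be exponentially small in the number of quadratic constraints (see [17], [18] and Section 7). The usual rates obtained from Łojasiewicz inequalities also depend on an exponent, and concern bounded sequences (see [3], and [7] for scaled inequalities adapted to Bregman methods).

The LT distance has a feature that the Euclidean distance lacks: doubling a multiplier costs the same whatever its size. A multiplier can therefore tend to infinity as easily as to zero. This suggests the question of the present paper. *Does the LT method need Lagrange multipliers to exist in order to keep its rate?* For semialgebraic problems it does not, under the assumptions of Sections 2 and 3.

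First, on a feasible problem each run obeys a power law with a rational exponent vector $\alpha$. This vector gives the exact constant in the $1/\sigma_s$ rate of the dual gap and of the primal objective. No averaging of the primal sequence is needed. The result also covers analytic problems whose objective has bounded level sets.

Second, the positive components of $\alpha$ mark constraints that hold with equality on the whole feasible set. Once these are kept out of the Lagrangian, Lagrange multipliers exist. Facial reduction [6] regularizes a problem by a sequence of auxiliary problems, while here such a set of constraints is determined by the asymptotics of one run.

Third, on an infeasible problem the dual values grow at least doubly exponentially, even if the constraints can be satisfied to any accuracy.

Finally, we compute $\alpha$ for a standard degenerate problem, compare LT with AL on it, and show that the rate fails for general $C^\infty$ data.

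We have not found these results in the literature. The main tool is a description of a convex subanalytic set and its normals in logarithmic coordinates. It is a quantitative relative of the logarithmic limit sets of G. Bergman [4] and D. Alessandrini [1], and we prove it by a residue computation on a resolution of singularities. The idea of finding a characteristic exponent in a finite set, and then using a control function built from it, comes from the proof of the gradient conjecture by K. Kurdyka, T. Mostowski and A. Parusiński [13]. No convergence result of [15] is used.

Sections 2 and 3 give the assumptions and the method. The geometric tool is in Section 4. Feasible problems are treated in Section 5 and infeasible ones in Section 6. Examples and some open questions close the paper.

## 2 Problem Formulation and Basic Assumptions

Let $f:\mathbb R^n\to\mathbb R$ be convex and $c_1,\dots,c_q:\mathbb R^n\to\mathbb R$ be concave, all continuously differentiable. We consider

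$$(P)\qquad f^*=\inf\{f(x)\mid x\in\Omega\},\qquad \Omega=\{x: c_i(x)\ge0,\ i=1,\dots,q\}.$$

The Lagrangian is $L(x,\lambda)=f(x)-\langle\lambda,c(x)\rangle$ and the dual function is $d(\lambda)=\inf_xL(x,\lambda)$. We make two assumptions.

**A1.** For each $t$ the set $\{x: f(x)\le t,\ c_i(x)\ge-t,\ i=1,\dots,q\}$ is bounded.

**A2.** One of the following holds:

a) $f$ and all $c_i$ are globally subanalytic, for example semialgebraic;

b) $f$ and all $c_i$ are real analytic, and $f$ has bounded level sets.

Assumption A1 says that $f,-c_1,\dots,-c_q$ have no common direction of recession. If $\Omega\neq\emptyset$, it means that the optimal set is nonempty and bounded, as in [15].

We use three published facts.

**F1** [11]. Globally subanalytic sets include semialgebraic sets and graphs of analytic functions restricted to compact balls. The class is closed under first-order definitions. A positive globally subanalytic function $g$ on a half-line satisfies $g(R)\ge R^{-N}$ for some $N>0$ and all large $R$.

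**F2** [5, Theorem 0.1]. A compact subanalytic set is the image of a compact real analytic manifold under an analytic map.

**F3** [5, Corollary 4.9]. Let $g$ be analytic on a compact real analytic manifold and not identically zero on any component. Then there is a surjective analytic map onto this manifold, from another compact one, whose composition with $g$ is locally a monomial times a nonvanishing analytic function.

Products and scalar functions of vectors are taken componentwise. The letter $C$ denotes positive constants that do not depend on the step number.

## 3 LT Multipliers Method

Polyak's class $\Psi$ consists of the $C^2$ functions $\psi:\mathbb R\to\mathbb R$ such that, for some $a,m,M>0$:

1. $\psi(0)=0$;
2. $\psi'>0$, $\psi'(0)=1$, and $t\psi'(t)\le a$ for $t>0$;
3. $-m^{-1}\le\psi''<0$;
4. $\psi''(t)\le-M^{-1}$ for $t<0$.

We fix $\psi\in\Psi$ with $\psi''$ Lipschitz near $0$, and put $\mu=-\psi''(0)$. All five truncated transformations of [15] qualify. The Lagrangian Transformation is

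$$\mathcal L(x,\lambda,k)=f(x)-k^{-1}\sum_{i=1}^q\psi(k\lambda_ic_i(x)).$$

From any $\lambda^0\in\mathbb R^q_{++}$ the LT method generates

$$x^s\in\operatorname{Argmin}_x\mathcal L(x,\lambda^{s-1},k_s),\qquad \lambda^s=\lambda^{s-1}\psi'\big(k_s\lambda^{s-1}c(x^s)\big),\qquad s\ge1.\tag{1}$$

Throughout, for some $K\ge0$,

$$0<k_{s-1}\le k_s\le(1+K/s)k_{s-1},\quad s\ge2,\qquad \sigma_s=k_1+\dots+k_s.\tag{2}$$

This allows a constant parameter and the choice $k_s=k_0+s$ of [15]. It implies $k_j\ge k_s/C$ for $s/2\le j\le s$, and $sk_s/C\le\sigma_s\le sk_s$.

Let

$$u^s=k_s\lambda^{s-1}c(x^s),\qquad w^s=\ln\lambda^s-\ln\lambda^{s-1},\qquad h^s=-\lambda^sc(x^s),$$

$$D_s=\sum_iu_i^s\big(1-\psi'(u_i^s)\big),\qquad d_s=d(\lambda^s).$$

Then $w^s=\ln\psi'(u^s)$ and $k_sh^s=-u^s\psi'(u^s)$.

**Lemma 1.** *Under A1:*

*1) $\mathcal L(\cdot,\lambda,k)$ has a minimizer for all $\lambda>0$ and $k>0$, and $d_s=L(x^s,\lambda^s)$ for $s\ge1$;*

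*2) for $s\ge2$,*

$$0\le k_s^{-1}D_s=\langle h^s,1-e^{-w^s}\rangle\le d_s-d_{s-1}\le\langle h^{s-1},e^{w^s}-1\rangle;\tag{3}$$

*3) $k_s\|h^s\|\le C(\sqrt{D_s}+D_s)$. If $D_s\to0$, then $u^s\to0$ and, for large $s$,*

$$\|w^s\|^2\le CD_s,\qquad \mu k_sh^s=w^s+O(\|w^s\|^2).\tag{4}$$

*Proof.* 1) Consider a ray $x=tz$, $z\ne0$. If some $c_i$ is unbounded below on it, then $c_i$ decreases at least linearly. By property 4 its term in $\mathcal L$ grows at least quadratically, while the other terms are at least $-Ct$. Otherwise $f$ grows at least linearly by A1, and the other terms are at least $-C\ln t$ by property 2. So the convex function $\mathcal L$ tends to infinity on every ray and has a minimizer.

The equation $\nabla_x\mathcal L(x^s,\lambda^{s-1},k_s)=0$ reads $\nabla_xL(x^s,\lambda^s)=0$. Hence $d_s=L(x^s,\lambda^s)$.

2) The last two inequalities in (3) are $d_{s-1}\le L(x^s,\lambda^{s-1})$ and $d_s\le L(x^{s-1},\lambda^s)$. The equality follows from (1), and $D_s\ge0$ because $\psi'$ decreases.

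3) The function $\rho(t)=t(1-\psi'(t))$ satisfies $\rho(t)\ge C^{-1}\min\{|t|,t^2\}$ and $|t\psi'(t)|\le|t|+\rho(t)$. This gives the first bound, and shows that $u^s\to0$ and $\|u^s\|^2\le CD_s$ if $D_s\to0$. Then $w^s=-\mu u^s+O(\|u^s\|^2)$ and $k_sh^s=-u^s+O(\|u^s\|^2)$, which gives (4). $\square$

## 4 Convex Sets in Logarithmic Coordinates

Let $Q\subset\mathbb R^N$ be closed, convex and globally subanalytic.

**Definition 1.** *Let $y\in Q\cap\mathbb R^N_{++}$, and let $v\ne0$ be normal to a hyperplane supporting $Q$ at $y$. We call $(\eta,\zeta)=(\ln y,\ yv/\|yv\|)$ a logarithmic pair of $Q$.*

The next lemma says that in logarithmic coordinates the boundary of $Q$ stays near finitely many rational subspaces, and its normals are almost orthogonal to them. We write $\pi_S$ for the orthogonal projector onto $S$.

**Lemma 2.** *There are a constant $C$ and a finite family $\mathcal S$ of subspaces spanned by integer vectors such that, for every logarithmic pair $(\eta,\zeta)$:*

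*1) $|\langle\eta,\zeta\rangle|\le C$;*

*2) for each $T\ge1$ there is $S\in\mathcal S$ with $\operatorname{dist}(\eta,S)\le CT$ and $\|\pi_S\zeta\|\le Ce^{-T}$.*

*Proof.* Let $Z_0$ be the set of points $(y/(1+y),\zeta)$ arising from logarithmic pairs. By F1 its closure $Z$ is compact and subanalytic. A limit of supporting hyperplanes is again supporting. Hence each point of $Z$ whose first $N$ coordinates lie in $(0,1)$ belongs to $Z_0$.

By F2, $Z$ is the image of an analytic map $(\rho,\zeta)$ on a compact manifold $\mathcal M$. Put $g=\prod_i\rho_i(1-\rho_i)$ and discard the components of $\mathcal M$ on which $g\equiv0$. The set $\{g\neq0\}$ is mapped onto $Z_0$. By F3 we may assume that $g$ is locally a monomial times a unit. By unique factorization, so is each factor $\rho_i$ and $1-\rho_i$.

Thus, in local coordinates $z$, the point $y=\rho/(1-\rho)$ satisfies

$$\ln y=\omega(z)-\sum_jA_j\ln|z_j|\qquad\text{on }\{g\ne0\}.$$

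Here $\omega$ is analytic in the whole chart, $A_j\in\mathbb Z^N$, and the sum is over the coordinates that divide $g$.

Fix $z^0$ with $g(z^0)\ne0$. The vector $v=\zeta(z^0)/y(z^0)$ is normal to a hyperplane supporting $Q$ at $y(z^0)$, so $\langle v,y(z)\rangle$ has a local extremum at $z^0$. Therefore $\langle\zeta,\partial\ln y/\partial z_j\rangle=0$ on $\{g\neq0\}$, that is,

$$\langle\zeta,A_j\rangle=z_j\,\langle\zeta,\partial\omega/\partial z_j\rangle .$$

Cover $\mathcal M$ by finitely many compact pieces of such charts, on which $|z_j|\le1$, and put $t_j=-\ln|z_j|\ge0$. Every logarithmic pair then satisfies, in some chart,

$$\Big\|\eta-\sum_jt_jA_j\Big\|\le C,\qquad |\langle\zeta,A_j\rangle|\le Ce^{-t_j}.$$

1) This follows because $te^{-t}$ is bounded for $t\ge0$.

2) Take $S=\operatorname{span}\{A_j:t_j>T\}$. Only finitely many such sets of vectors occur, so the constants are uniform. $\square$

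**Lemma 3.** *Let $(\eta^s,\zeta^s)$ be logarithmic pairs, and let $\theta_s\to\infty$.*

*1) If $\zeta^s\to\zeta$, then $\langle\zeta,\eta^s\rangle$ is bounded.*

*2) If $\eta^s/\theta_s\to\xi$, then $|\langle\xi,\zeta^s\rangle|\le Ce^{-\epsilon\theta_s}$ for some $\epsilon>0$ and all large $s$.*

*3) If both limits exist, then $\xi\in S$ and $\zeta\perp S$ for some $S\in\mathcal S$.*

*Proof.* We apply item 2) of Lemma 2, with its constant $C$, for three choices of $T$.

1) Fix $T$ so that $2Ce^{-T}$ is below every nonzero number $\|\pi_S\zeta\|$, $S\in\mathcal S$. For large $s$ the subspace obtained is orthogonal to $\zeta$. Hence $|\langle\zeta,\eta^s\rangle|\le CT$.

2) Take $T=\epsilon\theta_s$, with $2C\epsilon$ below every nonzero number $\operatorname{dist}(\xi,S)$. For large $s$ the subspace obtained contains $\xi$. Hence $|\langle\xi,\zeta^s\rangle|\le C\|\xi\|e^{-\epsilon\theta_s}$.

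3) Take $T=\sqrt{\theta_s}$ and pass to a subsequence on which $S$ is the same. $\square$

## 5 Convergence Analysis

In Lemmas 4–6 we assume A1, A2 and

$$p=\lim_{s\to\infty}d_s<\infty,\qquad \delta_s=p-d_s>0\quad\text{for all }s\geq1.$$

We do not assume that $\Omega\ne\emptyset$ or that $p=f^*$. Both will follow. All estimates are for large $s$.

In case A2 a) let $X=\mathbb R^n$. In case A2 b), property 2 gives

$$f(x^s)=d_s+k_s^{-1}\sum_iu_i^s\psi'(u_i^s)\le p+qa/k_1,$$

and we let $X$ be a closed ball containing this level set of $f$. In both cases

$$Q=\{(\lambda,\delta):\lambda\ge0,\ \delta+L(x,\lambda)\ge p\ \text{ for all }x\in X\}$$

is closed, convex and globally subanalytic. It contains $(\lambda^s,\delta_s)$, and the inequality with $x=x^s$ supports it there, with normal $(-c(x^s),1)$.

Put $\ell^s=\ln\lambda^s$ and $\theta_s=-\ln\delta_s$, so that $\theta_s\to\infty$. We obtain the logarithmic pairs

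$$\eta^s=(\ell^s,-\theta_s),\qquad \zeta^s=(h^s,\delta_s)/\|(h^s,\delta_s)\|.$$

**Lemma 4.** *The following bounds hold:*

*1) $\delta_s\le C\|h^s\|$;*

*2) $k_s\delta_s\le C/s$ and $\sum_{j>s}\|w^j\|^2\le C/s$;*

*3) the decrease of the gap satisfies*

$$\|h^s\|\|w^s\|(1-C\|w^s\|)\le\delta_{s-1}-\delta_s\le\|h^{s-1}\|\|w^s\|(1+C\|w^s\|).\tag{5}$$

*Proof.* 1) Otherwise $\zeta^s\to(0,\dots,0,1)$ on a subsequence. By item 1) of Lemma 3, $\theta_s$ would be bounded on it.

2) Let $z=k_s\delta_s$ and $z'=k_s\delta_{s-1}$. By item 1) and Lemma 1,

$$z\le C(\sqrt{D_s}+D_s),\qquad D_s\le z'-z.$$

So $z'-z\ge C^{-1}\min\{z,z^2\}$. Treating the cases $z\le z'/2$ and $z>z'/2$ separately, we find a constant $\varkappa>0$ with

$$1/z\ge1/z'+\varkappa\min\{1,1/z'\}.$$

Suppose that $1/(k_{s-1}\delta_{s-1})\ge\epsilon(s-1)$. Then $1/z'\ge\epsilon(s-1-K)$ by (2). Hence $1/z\ge\epsilon s$, provided that $\epsilon\le\varkappa/(1+K)$ and $s-1-K\ge(1+K)/\varkappa$. Starting the induction at a large $s$ with a small $\epsilon$ proves the first bound.

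By (2), (3) and summation by parts,

$$\sum_{j>s}D_j\le k_{s+1}\delta_s+\sum_{j>s}(k_{j+1}-k_j)\delta_j\le C/s.$$

Now (4) gives the second bound.

3) This follows from (3), (4) and $w^s\to0$. $\square$

In particular $h^s\neq0$ and $w^s\ne0$. We introduce

$$\nu^s=\frac{h^s}{\|h^s\|},\qquad\beta_s=\frac{\delta_s}{\|h^s\|},\qquad\tau_s=\theta_s-\theta_{s-1}>0,\qquad b^s=\frac{w^s}{\tau_s},\qquad r^s=\frac{\ell^s}{\theta_s}.$$

So $b^s$ is the current slope of $\ln\lambda$ against $\theta$, and $r^s$ is the average slope. The numbers $\beta_s$ are bounded, $\zeta^s$ is parallel to $(\nu^s,\beta_s)$, and (4) gives

$$b^s/\|b^s\|=\nu^s+O(\|w^s\|).\tag{6}$$

Since $\tau_s\ge(\delta_{s-1}-\delta_s)/\delta_{s-1}$, we have $1/\tau_s\le1+\delta_s/(\delta_{s-1}-\delta_s)$. With (5) this yields

$$\|b^s\|\le\beta_s+C\|w^s\|\le C.\tag{7}$$

Thus $\|w^s\|\le C\tau_s$, and $r^s$ is bounded. Item 1) of Lemma 2 becomes

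$$|\langle r^s,\nu^s\rangle-\beta_s|\le C/\theta_s.\tag{8}$$

Two consequences will each be used twice. First, let $\gamma$ lie in a fixed bounded set and satisfy $|\langle\gamma,\nu^s\rangle-\beta_s|\le\varepsilon$. By (6) and (7),

$$\langle\gamma,b^s\rangle\ge\|b^s\|\big(\|b^s\|-\varepsilon-C\|w^s\|\big),$$

and therefore

$$\tau_s\langle\gamma,\gamma-b^s\rangle\ge\tau_s\|\gamma-b^s\|^2-\|w^s\|(\varepsilon+C\|w^s\|).\tag{9}$$

Second, by (6) and (8), along any subsequence,

$$r^s\to\gamma\ne0\ \text{ and }\ b^s\to\gamma\quad\Longrightarrow\quad\zeta^s\to\frac{(\gamma,\|\gamma\|^2)}{\|(\gamma,\|\gamma\|^2)\|}.\tag{10}$$

Let $\mathcal A$ consist of $0$ and of the least-norm points of the nonempty affine sets $\{\gamma:(\gamma,-1)\in S\}$, $S\in\mathcal S$. It is a finite subset of $\mathbb Q^q$.

**Lemma 5.** *The sequence $r^s$ converges to some $\alpha\in\mathcal A$, and for some $\epsilon>0$*

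$$|\langle\alpha,\nu^s\rangle-\beta_s|\le Ce^{-\epsilon\theta_s}.\tag{11}$$

*Proof.* From the definitions,

$$r^{s-1}-r^s=\frac{\tau_s}{\theta_{s-1}}(r^s-b^s).\tag{12}$$

We apply (9) with $\gamma=r^s$ and use (8):

$$\|r^{s-1}\|^2-\|r^s\|^2\ge\|r^{s-1}-r^s\|^2+\frac{2\tau_s}{\theta_{s-1}}\|r^s-b^s\|^2-C\Big(\frac{\tau_s}{\theta_{s-1}\theta_s}+\|w^s\|^2\Big).$$

The last term is summable, because $\tau_s/(\theta_{s-1}\theta_s)=1/\theta_{s-1}-1/\theta_s$. Hence $\|r^s\|$ converges, $r^s-r^{s-1}\to0$, and

$$\sum_s\frac{\tau_s}{\theta_{s-1}}\|r^s-b^s\|^2<\infty.\tag{13}$$

If $\|r^s\|\to0$, take $\alpha=0$. Assume that the limit is positive.

Suppose that $r^s\to\gamma$ and $b^s\to\gamma$ on a subsequence. By (10) and item 3) of Lemma 3, some $S\in\mathcal S$ contains $(\gamma,-1)$ and is orthogonal to $(\gamma,\|\gamma\|^2)$. Then $\langle\gamma,\gamma'\rangle=\|\gamma\|^2$ whenever $(\gamma',-1)\in S$. So $\gamma$ is the least-norm point of this affine set, and $\gamma\in\mathcal A$.

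Fix $\varepsilon>0$ such that distinct points of $\mathcal A$ are more than $4\varepsilon$ apart. Let $J=\{s:\operatorname{dist}(r^s,\mathcal A)\ge\varepsilon\}$. By compactness and the last paragraph, $\|r^s-b^s\|$ is bounded away from zero for large $s\in J$. So (12) and (13) give

$$\sum_{s\in J}\frac{\tau_s}{\theta_{s-1}}<\infty,\qquad\sum_{s\in J}\|r^s-r^{s-1}\|<\infty.$$

On the other hand $\sum_s\tau_s/\theta_{s-1}\ge\sum_s\ln(\theta_s/\theta_{s-1})=\infty$, so infinitely many indices lie outside $J$.

Take such an index so large that all later steps of $r^s$, and the tail of the second series, are below $\varepsilon$. At this index $r^s$ is within $\varepsilon$ of some $\alpha\in\mathcal A$. It stays within $2\varepsilon$ of $\alpha$ until the next index outside $J$. There it is within $3\varepsilon$ of $\alpha$ and within $\varepsilon$ of $\mathcal A$, hence within $\varepsilon$ of $\alpha$. By induction it stays within $2\varepsilon$ of $\alpha$ forever. Since $\varepsilon$ is arbitrarily small and $\mathcal A$ is finite, $r^s\to\alpha$.

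In both cases $\eta^s/\theta_s\to(\alpha,-1)$, and item 2) of Lemma 3 gives (11). $\square$

Lemma 5 describes the run on average. The last primal iterate requires information at every step.

**Lemma 6.** *If $\alpha\ne0$, then $\beta_s\to\|\alpha\|$ and $\nu^s\to\alpha/\|\alpha\|$.*

*Proof.* Consider the control function

$$G_s=\|\alpha\|^2\theta_s-\langle\alpha,\ell^s\rangle.$$

By Lemma 5, $G_s=o(\theta_s)$. From (9) with $\gamma=\alpha$ and from (11),

$$G_s-G_{s-1}=\tau_s\langle\alpha,\alpha-b^s\rangle\ge\tau_s\|b^s-\alpha\|^2-C\big(\tau_se^{-\epsilon\theta_s}+\|w^s\|^2\big).\tag{14}$$

The last term is summable, so $G_s$ has a finite limit or tends to $+\infty$.

Suppose that $G_s\to+\infty$. If $b^s\to\alpha$ on a subsequence, then (10) and item 1) of Lemma 3 show that $G_s=-\langle(\alpha,\|\alpha\|^2),\eta^s\rangle$ is bounded on it. So $b^s$ stays away from $\alpha$. Then (14) gives $G_s\ge\theta_s/C$, which contradicts $G_s=o(\theta_s)$. Hence the limit is finite and

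$$\sum_s\tau_s\|b^s-\alpha\|^2<\infty.\tag{15}$$

Next, comparison of the two sides of (5) gives

$$\|h^s\|\le e^{C\|w^s\|}\|h^{s-1}\|.\tag{16}$$

Since $\delta_{s-1}=e^{\tau_s}\delta_s$ and $\|w^s\|\le C\tau_s$, we get $\beta_{s-1}\le e^{C\tau_s}\beta_s$. Therefore $\beta_j\le e^{C(\theta_s-\theta_j)}\beta_s$ for large $j\le s$.

Suppose that $\beta_s\le(1-3\varepsilon)\|\alpha\|$ for some $\varepsilon>0$ and infinitely many $s$. Choose $t>0$ with $e^{Ct}(1-3\varepsilon)\le1-2\varepsilon$. For each large such $s$, consider the indices $j\le s$ with $\theta_j\ge\theta_s-t$. By (7) they satisfy $\|b^j\|\le(1-\varepsilon)\|\alpha\|$, and their $\tau_j$ add up to at least $t$. They contribute at least $t\varepsilon^2\|\alpha\|^2$ to an arbitrarily remote tail of (15), which is impossible.

Thus $\liminf\beta_s\ge\|\alpha\|$. By (11), $\beta_s=\langle\alpha,\nu^s\rangle+o(1)$, where $\|\nu^s\|=1$. Both limits follow. $\square$

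We can now prove the main result.

**Theorem 1.** *Let A1, A2 and (2) hold, and let $\Omega\neq\emptyset$. For every run of the LT method (1) there is a vector $\alpha\in\mathbb Q^q$, from a finite set independent of $\lambda^0$, such that:*

*1) for $i=1,\dots,q$,*

$$\frac{\ln\lambda_i^s}{\ln\sigma_s}\to\alpha_i,\qquad \mu\sigma_s\lambda_i^sc_i(x^s)\to-\alpha_i;$$

*2) the dual and primal values satisfy*

$$\mu\sigma_s\big(f^*-d(\lambda^s)\big)\to\|\alpha\|^2,\qquad\mu\sigma_s\big(f^*-f(x^s)\big)\to\|\alpha\|^2+\sum_{i=1}^q\alpha_i;$$

*3) $\max_i\{-c_i(x^s)\}\le\sigma_s^{-1+o(1)}$, the sequence $\{x^s\}$ is bounded, and all its cluster points are optimal.*

*Proof.* By weak duality $p=\lim d_s\le f^*<\infty$. We use only $p<\infty$, and first show that

$$\mu\sigma_s\delta_s\to\|\alpha\|^2,\qquad\mu\sigma_sh^s\to\alpha,\qquad\ell^s/\ln\sigma_s\to\alpha.\tag{17}$$

If some $\delta_s=0$, then $D_j=0$ for $j>s$. So $c(x^j)=0$, the multipliers stop changing, and (17) holds with $\alpha=0$. Otherwise let $\alpha$ be given by Lemma 5. By (4) and (5),

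$$(1-o(1))\frac{\mu k_s}{\beta_s^2}\,\frac{\delta_s}{\delta_{s-1}}\le\frac1{\delta_s}-\frac1{\delta_{s-1}}\le(1+o(1))\frac{\mu k_s}{\beta_{s-1}\beta_s}.\tag{18}$$

*Case $\alpha\ne0$.* Lemma 6 and the upper bound in (18) give $\delta_{s-1}/\delta_s-1\le Ck_s\delta_{s-1}\to0$. So both sides of (18) equal $(1+o(1))\mu k_s/\|\alpha\|^2$. Summation proves the first limit in (17). The second follows from $h^s=\delta_s\nu^s/\beta_s$, and the third from Lemma 5 and $\theta_s/\ln\sigma_s\to1$.

*Case $\alpha=0$.* Here $\beta_s\to0$ by (11). If $\delta_s\ge\delta_{s-1}/2$, the middle term of (18) is at least $k_s/(C\beta_s^2)$. If not, it is at least $1/\delta_{s-1}\ge sk_s/C$. So its ratio to $k_s$ tends to infinity, and $\sigma_s\delta_s\to0$.

Let $s'=\lceil s/2\rceil$. By Lemma 4 and the Cauchy–Schwarz inequality, $\sum_{s'<j\le s}\|w^j\|\le C$. So (16) gives $\|h^j\|\ge\|h^s\|/C$ for $s'<j\le s$. By (4) and (5),

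$$\delta_{s'}\ge C^{-1}\sum_{s'<j\le s}k_j\|h^j\|^2\ge C^{-1}\sigma_s\|h^s\|^2.$$

Therefore $\sigma_s^2\|h^s\|^2\le C\sigma_{s'}\delta_{s'}\to0$. It follows that $w^s=o(1/s)$ and $\ell^s=o(\ln s)$. This completes the proof of (17).

1) These are the last two limits in (17).

3) If $\alpha_i<0$, then $c_i(x^s)>0$ for large $s$. If $\alpha_i\ge0$, then

$$|c_i(x^s)|\le\frac{C}{\sigma_s\lambda_i^s}=\sigma_s^{-1-\alpha_i+o(1)}.$$

This proves the bound on infeasibility. Moreover $f(x^s)=d_s-\sum_ih_i^s\to p$, so $\{x^s\}$ is bounded by A1. Each cluster point is feasible and has value $p$. By weak duality it is optimal and $p=f^*$. In particular $Q$, and hence $\mathcal A$, can be chosen independently of $\lambda^0$.

2) This follows from (17), $p=f^*$ and $f^*-f(x^s)=\delta_s+\sum_ih_i^s$. $\square$

The signs of the exponents carry information about $(P)$.

**Corollary 1.** *In the setting of Theorem 1 let $I=\{i:\alpha_i>0\}$. Then:*

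*1) $\alpha_i\ge-1$ for all $i$, and $c_i\equiv0$ on $\Omega$ for $i\in I$;*

*2) under A2 a) there are $\bar\lambda_i\ge0$, $i\notin I$, such that*

$$\inf\Big\{f(x)-\sum_{i\notin I}\bar\lambda_ic_i(x)\ \Big|\ c_i(x)\ge0,\ i\in I\Big\}=f^*.\tag{19}$$

*Proof.* 1) The values $c_i(x^s)$ are bounded. If $\alpha_i\neq0$, item 1) of Theorem 1 gives $\lambda_i^s\ge1/(C\sigma_s)$, so $\alpha_i\ge-1$. For $x\in\Omega$ we have $0\le\lambda_i^sc_i(x)\le f(x)-d_1$, and $\lambda_i^s\to\infty$ for $i\in I$.

2) The claim is trivial if $I$ contains all indices. Otherwise let $d_I(\bar\lambda)$ be the left side of (19). This function is upper semicontinuous and at most $f^*$. At $(\lambda_i^s)_{i\notin I}$ it is at least $d_s$. For large $R$ put

$$g(R)=f^*-\max\{d_I(\bar\lambda)\mid0\le\bar\lambda_i\le R\}.$$

If (19) has no solution, then $g>0$, and $g(R)\ge R^{-N}$ by F1. Take $R=\sigma_s^{1/(2N)}$. For large $s$ it exceeds every $\lambda_i^s$ with $i\notin I$. Then $\sigma_s^{-1/2}\le g(R)\le f^*-d_s$, contrary to Theorem 1. $\square$

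**Remark 1.** Under the Slater condition $I=\emptyset$, so $\|\alpha\|^2\le q$. If A2 a) holds and $(P)$ has no Lagrange multipliers, then $I\ne\emptyset$, and the dual gap has exactly the order $1/\sigma_s$.

## 6 Inconsistent Constraints

An inconsistent system may be satisfiable to any accuracy. An example is

$$-x_1\ge0,\qquad x_1+x_2-\sqrt{(x_1-x_2)^2+4}\ge0.$$

For such a weakly infeasible system no nonnegative combination of the constraints is bounded above by $-1$. The next theorem covers this case too. It needs no boundedness of $\{x^s\}$.

**Theorem 2.** *Let A1, A2 and (2) hold, and let $\Omega=\emptyset$. Then:*

*1) $d(\lambda^s)\to\infty$;*

*2) under A2 a) there is $\epsilon>0$, independent of $\lambda^0$, such that $d(\lambda^{s+1})\ge d(\lambda^s)^{1+\epsilon}$ for all large $s$.*

*Proof.* 1) The proof of Theorem 1 produces a feasible point whenever the nondecreasing sequence $d_s$ is bounded.

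2) Consider the convex set $\{(\lambda,t):\lambda\ge0,\ t\le d(\lambda)\}$. If $x'$ minimizes $L(\cdot,\lambda')$, then $(c(x'),1)$ is a normal at $(\lambda',d(\lambda'))$. By item 1) of Lemma 3, normalized vectors $(\lambda'c(x'),d(\lambda'))$ cannot tend to $(0,\dots,0,1)$ while $d(\lambda')\to\infty$. So there are $R>0$ and $C$ with

$$d(\lambda')\le C\|\lambda'c(x')\|\qquad\text{whenever }\lambda'>0\text{ and }d(\lambda')\ge R.\tag{20}$$

Fix $s$ with $d_s\ge R$. For $\kappa>0$ let $V(\kappa)=\min_x\mathcal L(x,\lambda^s,\kappa)$. Since $\psi(t)\le t$, we have $V(\kappa)\ge d_s$. Let $x'$ attain this minimum, and put

$$u=\kappa\lambda^sc(x'),\qquad\lambda'=\lambda^s\psi'(u),\qquad B=\sum_i\big(\psi(u_i)-u_i\psi'(u_i)\big)\ge0.$$

Then $x'$ minimizes $L(\cdot,\lambda')$ and $V(\kappa)=d(\lambda')-B/\kappa$. Bounding $\psi$ from above by its tangents at the points $u_i$, we get

$$\mathcal L(x,\lambda^s,2\kappa)\ge L(x,\lambda')-B/(2\kappa)\qquad\text{for all }x.$$

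Hence

$$V(2\kappa)\ge V(\kappa)+B/(2\kappa).\tag{21}$$

For $t>0$ we have $t\psi'(t)\le a$. For $t\le0$, properties 3 and 4 give $|t|\psi'(t)\le|t|+t^2/m$ and $\psi(t)-t\psi'(t)\ge t^2/(2M)$. Thus $\|u\psi'(u)\|\le C(1+B)$. Since $\kappa\lambda'c(x')=u\psi'(u)$, inequality (20) yields

$$\kappa V(\kappa)\le\kappa d(\lambda')\le C_1(1+B),$$

where $C_1$ depends only on $(P)$ and $\psi$.

If $\kappa d_s\ge2C_1$, it follows that $B\ge\kappa V(\kappa)/(2C_1)$. Then (21) gives

$$V(2\kappa)\ge\Big(1+\frac1{4C_1}\Big)V(\kappa).$$

We apply this to $\kappa=k_{s+1}/2,\ k_{s+1}/4,\dots$, which is allowed at least $\log_2d_s-C$ times. With $2\epsilon=\log_2(1+1/(4C_1))$ we obtain

$$d_{s+1}\ge V(k_{s+1})\ge C^{-1}d_s^{1+2\epsilon}.$$

The claim follows because $d_s\to\infty$. $\square$

Every feasible point would satisfy $f(x)\ge d_s$. So under A2 a) a run excludes feasible points with $f(x)\le R$ after $O(\ln\ln R)$ steps, as $R\to\infty$.

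## 7 Lagrangian Transformation and Augmented Lagrangian on Degenerate Problems

The AL multipliers $\hat\lambda^s$ are generated by the quadratic prox for the dual problem [16]. Hence

$$d(\hat\lambda^s)-d(\hat\lambda^{s-1})\ge\|\hat\lambda^s-\hat\lambda^{s-1}\|^2/(2k_s).$$

If $d(\hat\lambda^0)$ is finite, the Cauchy–Schwarz inequality gives

$$\|\hat\lambda^s-\hat\lambda^0\|^2\le2\sigma_s\big(d(\hat\lambda^s)-d(\hat\lambda^0)\big).\tag{22}$$

Together with $d(\lambda)\le L(0,\lambda)$, this shows that the AL dual values on an infeasible problem are $O(\sigma_s)$, in contrast with Theorem 2. The first example makes the comparison for a feasible problem.

**Example 1.** Consider the standard chain of quadratic constraints (compare [17], [18]):

$$\min\{x_1\mid x_{i+1}-x_i^2\ge0,\ i=1,\dots,q-1;\ \ -x_q^2\ge0\}.$$

Here $\Omega=\{0\}$ and $f^*=0$. The dual function is finite only for $\lambda>0$, where

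$$-d(\lambda)=T_1+\dots+T_q,\qquad T_1=\frac1{4\lambda_1},\qquad T_i=\frac{\lambda_{i-1}^2}{4\lambda_i}\quad(i\ge2).$$

Along an LT run, $h_i^s=T_i-2T_{i+1}$, with $T_{q+1}=0$. Since each $T_i$ is $O(1/\sigma_s)$, we have $\alpha_1\ge1$ and $\alpha_i\ge2\alpha_{i-1}+1$. So all $\alpha_i$ are positive. From $\mu\sigma_sh^s\to\alpha$ and backward substitution, each $\sigma_sT_i$ has a positive limit. Therefore all these inequalities are equalities, and for every start

$$\alpha_i=2^i-1,\qquad f^*-d(\lambda^s)=\frac{1+o(1)}{\mu\sigma_s}\sum_{i=1}^q(2^i-1)^2.$$

Thus the constant, which is at most $q$ under the Slater condition, can be of order $4^q$ without it.

For AL let $\delta=-d(\hat\lambda^s)$. The inequalities $T_i\le\delta$ imply $\hat\lambda^s_q\ge(4\delta)^{-(2^q-1)}$, while (22) gives $\hat\lambda_q^s\le C\sqrt{\sigma_s}$. Hence

$$f^*-d(\hat\lambda^s)\ge C^{-1}\sigma_s^{-1/(2^{q+1}-2)}.$$

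For fixed $q$ and a fixed scaling parameter, dual accuracy $\epsilon$ takes $\Theta(\epsilon^{-1})$ LT steps and at least order $\epsilon^{-(2^{q+1}-2)}$ AL steps.

**Example 2.** The vector $\alpha$ can depend on the start. Minimize $x$ subject to two copies of $-x^2\ge0$, using the truncated MBF transformation, which equals $\ln(1+t)$ near $0$. Then $d(\lambda)=-1/(4\lambda_1+4\lambda_2)$, and Remark 1 gives $\max_i\alpha_i=1$.

If $\lambda_1^0=\lambda_2^0$, then $\alpha=(1,1)$. If $\lambda_1^0>\lambda_2^0$, the update (1) preserves this strict inequality. Since $u^s\to0$, eventually

$$1/\lambda_i^s-1/\lambda_i^{s-1}=-k_s(x^s)^2,\qquad i=1,2.$$

So $1/\lambda_2^s-1/\lambda_1^s$ becomes a positive constant. The nondecreasing sequence $\lambda_2^s$ is then bounded, and $\alpha=(1,0)$.

**Example 3.** Smoothness cannot replace A2. Let $\chi''(x)=e^{-1/x^2}$ and $\chi(0)=\chi'(0)=0$. Minimize $x$ subject to $-\chi(x)\ge0$, with constant $k_s$. The data are $C^\infty$, A1 holds and $f^*=0$.

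Suppose that $f^*-d_s=O(1/s)$. Lemma 1 gives $\sum_{j>s}|w^j|^2=O(1/s)$. The Cauchy–Schwarz inequality on dyadic blocks then gives $\lambda^s\le s^C$ for large $s$. But $\chi$ vanishes to infinite order at $0$, so

$$d_s\le L(-s^{-1/2},\lambda^s)\le-s^{-1/2}+s^C\chi(-s^{-1/2})\le-\tfrac12s^{-1/2}$$

for large $s$. This is a contradiction.

## 8 Concluding Remarks

For the problems considered here, the absence of Lagrange multipliers does not change the order of convergence of the LT method. The degeneracy that appears in the exponent of the AL rate appears in the constant $\|\alpha\|^2$ instead.

The results are asymptotic and count exact minimizations. The effective penalty on constraint $i$ is about $k_s(\lambda_i^s)^2$, so the subproblems can become ill-conditioned when $\alpha_i>0$. We make no claim about arithmetic complexity. It would be useful to know how accurately the subproblems must be solved for Theorem 1 to remain true.

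Condition (2) excludes geometric growth of $k_s$. In that regime the steps $w^s$ need not be square summable, and our argument does not apply.

Finally, Example 2 suggests that some of the finitely many exponent vectors occur only for exceptional starts. We leave open the description of those that occur for a set of starts of positive measure.
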